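# The Exponential Cost of Gaussian Messages: Tight Limits for PAC-Bayes and Sample Compression Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes hypernetwork encodes a dataset as a Gaussian posterior over a latent space and decodes a predictor from a draw of that posterior. Its risk certificate depends on a KL divergence and not on the decoder, so one might expect a rich enough decoder to make the Gaussian restriction harmless. We prove that the restriction can cost exponentially, whatever the decoder, the latent dimension and the covariance.

(1) To fit decision stumps on $N$ features from $m$ examples, a continuous Gaussian encoder needs a worst-case divergence of $\widetilde\Theta(\min\{m,\sqrt N\})$, even with the best prior. Dropping either continuity or Gaussianity brings this down to $O(\ln N)$.

(2) For $k$-dimensional subspaces over $\mathbb F_q$ and a compression set of $c$ examples, Gaussian priors and posteriors need a divergence of $\Theta(q^{k-c-1})$, even with arbitrary encoders. General posteriors need at most $(k-c)\ln q$.

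Both gaps disappear on average over a task environment when the decoder is fitted to that environment.

## 1. Introduction

Many non-vacuous generalization bounds for neural networks use Gaussian posteriors, which are easy to sample and optimize (Dziugaite & Roy, 2017). When such a bound is loose, a natural remedy is to change the parametrization. Leblanc et al. (2025) take this idea very far. Their hypernetworks place the Gaussian on a latent space, optionally retain a few training examples, and meta-learn the map from this bottleneck to the predictor. The certificate charges nothing for that map.

This raises a basic question. *Once the decoder is free, can a Gaussian bottleneck certify everything that PAC-Bayes can?* A decoder can transform a Gaussian into any one distribution. However, a single decoder must serve the posteriors of all datasets.

We answer the question negatively and determine the size of the loss. The table gives the worst-case divergence required to reach a small loss.

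| Problem | Encoder | General posterior | Gaussian posterior |
|---|---|---|---|
| Stumps on $N$ features | continuous | $\le\ln N$ | $\widetilde\Theta(\min\{m,\sqrt N\})$ |
| $k$-dimensional subspaces, $c$ retained examples | arbitrary | $\le(k-c)\ln q$ | $\Theta(q^{k-c-1})$ |

The first lower bound holds for every prior. It covers continuous neural encoders, and also Gaussian posteriors over the weights of any network trained by finitely many gradient steps on a smooth objective. The second holds for Gaussian priors and gives the exchange rate between examples and Gaussian messages: each retained example divides the required divergence by about $q$.

Section 2 recalls the framework. Section 3 states the lower bounds and the matching constructions, then shows what meta-learning recovers. Proofs are in the appendices.

**Related works.** Livni & Moran (2020) use Ramsey theory to show that no PAC-Bayes posterior certifies thresholds. Their obstruction affects all posteriors equally. Known weaknesses of Gaussian posteriors concern particular architectures (Pitas, 2020; Coker et al., 2022). Foong et al. (2021) study meta-learned Gaussian posteriors numerically. We know of no earlier separation of Gaussian from general posteriors that holds for every architecture.

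Topology has been used to bound the latent dimension of set encoders (Wagstaff et al., 2019; Syed et al., 2026) and the list size of replicable learners (Chase et al., 2023; 2024). We borrow from the latter works the idea of choosing a hard distribution by a fixed-point theorem. Their conclusions do not bound the KL divergence, which can be small in any dimension. Our resampling lemma is a Gaussian relative of the subspace sampling theorem of Klartag & Regev (2011).

The closest precedent for our second result is the exponential gap between perfectly and imperfectly shared randomness, proved for a promise problem by Canonne et al. (2015). Their contrast between sparse and Gaussian protocols also guides our constructions. Feldman & Xiao (2015) relate priors to one-way communication and use lines over finite fields as a hard class. Our product lemma is inspired by independence criteria on Wiener chaos (Nourdin & Rosiński, 2014) and by the tensor decompositions of De & Servedio (2014).

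## 2. Learning Theory and Generalization Bounds

**The prediction problem.** A task is a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, and a dataset is a sequence $S=((x_i,y_i))_{i=1}^m$. We use the zero-one loss.

### 2.1. PAC-Bayes Sample Compression Framework

A *scheme* has three parts:

- a data-independent prior $P$ over messages $\omega$;
- a reconstructor $\mathcal R$, which maps a compression set $T$ of $c<m$ examples and a message to a predictor $\mathcal R(T,\omega):\mathcal X\to\{-1,1\}$, measurably in $\omega$;
- an encoder, which maps $S$ to a compression set $T\subset S$ and a posterior $Q_S$.

We write $\mathcal L_{\mathcal D}(T,Q)$ and $\widehat{\mathcal L}_S(T,Q)$ for the generalization and empirical losses of $\mathcal R(T,\omega)$, averaged over $\omega\sim Q$. When $c=0$, we omit $T$ and call $\omega\mapsto h_\omega$ the *decoder*.

**Theorem 2.1** (PAC-Bayes Sample Compression bound; Leblanc et al., 2025). *For any $\mathcal D$, any $P$, any $\mathcal R$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, all compression sets $T\subset S$ of size $c$ and all posteriors $Q$ satisfy*
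$$
\mathrm{kl}\big(\widehat{\mathcal L}_{S\setminus T}(T,Q),\,\mathcal L_{\mathcal D}(T,Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\ln\big(2\binom mc\sqrt{m-c}/\delta\big)}{m-c}.
$$

Here $\mathrm{kl}$ is the divergence between Bernoulli distributions. The *certificate* $\tau^*$ is the largest generalization loss compatible with this inequality. Since $\mathrm{kl}(u,\tau)\le\mathrm{kl}(0,\tau)$ for $u\le\tau$, we have
$$
\tau^*\ge\max\big\{\widehat{\mathcal L}_{S\setminus T}(T,Q),\ 1-e^{-\mathrm{KL}(Q\|P)/m}\big\}.\tag{1}
$$

### 2.2. Gaussian Hypernetworks

An encoder is *Gaussian* if messages lie in $\mathbb R^b$ and $Q_S=\mathcal N(\mu(S),\Sigma(S))$ with $\Sigma(S)$ positive definite. It is *continuous* if $\mu$ and $\Sigma$ are continuous in $S$.

Leblanc et al. use $P=\mathcal N(0,I)$ and $\Sigma=I$, so that the divergence equals $\|\mu\|^2/2$. We call such a scheme *isotropic*. All our Gaussian constructions are isotropic, while our lower bounds allow any covariance.

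## 3. The Cost of Gaussian Messages

### 3.1. PAC-Bayes Hypernetworks

Let $\mathcal X=[-1,1]^N$ and $c=0$. A dataset is *separable* if some feature equals the label on every example. One of the $N$ stumps $x\mapsto\operatorname{sign}(x^{(u)})$ then fits it with the largest possible margin.

**Theorem 3.1** (Lower bound, continuous encoders). *There is an absolute constant $\kappa>0$ such that the following holds whenever $\nu=\min\{m,\sqrt N\}\ge1/\kappa$. For any latent dimension, any prior $P$, any decoder, and any continuous Gaussian encoder with $\widehat{\mathcal L}_S(Q_S)\le1/4$ on all separable datasets of size $m$, some separable dataset has*
$$
\mathrm{KL}(Q_S\|P)\ge\frac{\kappa\,\nu}{\ln^5\nu}.
$$
*If moreover $\ln N\ge\ln^4m$, some separable dataset has $\mathrm{KL}(Q_S\|P)\ge\kappa m$.*

The next theorem shows that this is tight up to logarithmic factors, and that both hypotheses on the encoder are needed.

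**Theorem 3.2** (Upper bounds, stumps). *For any $\varepsilon\in(0,1)$, each of the following can achieve empirical loss at most $5\varepsilon$ on all separable datasets:*

1. *an isotropic scheme with a continuous encoder and divergence at most $\min\{8\sqrt N\ln(N/\varepsilon),\ m\ln(1/\varepsilon)\}$;*
2. *an isotropic scheme with a discontinuous encoder and divergence $4\ln(N/\varepsilon)$;*
3. *a scheme with a categorical posterior that is continuous in $S$, and divergence at most $\ln N$.*

See Appendices B and D for the proofs. The lower bound rests on the following idea. When many features are good, a categorical posterior can pick one at random and pay only for that one. A fixed-point argument forces any continuous encoder to spread its choice in this way on some dataset. But a few draws from a Gaussian suffice to manufacture many weakly correlated draws, so those few draws already carry information about nearly all the candidates. The Gaussian must therefore pay for all of them.

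**Bound computation.** Take $N=\lceil e^{\ln^4m}\rceil$. A binary message naming the feature gives $\tau^*=O(\ln^4m/m)$ for fixed $\delta$. By Theorem 3.1 and (1), every continuous Gaussian hypernetwork has a separable dataset on which $\tau^*$ exceeds an absolute positive constant.

For mean-pooling encoders such as DeepSets, the obstruction also appears on a fixed task.

**Corollary 3.3** (Mean-pooling encoders). *Let $N$ be large. Suppose that $(\mu(S),\Sigma(S))$ is a fixed continuous function of $\frac1m\sum_i\phi(x_i,y_i)$, where $\phi$ is any finite-dimensional feature map. For any prior and decoder, there is a task realizable by a stump on which, almost surely as $m\to\infty$,*
$$
\lim\mathcal L_{\mathcal D}(Q_S)>3/8\qquad\text{or}\qquad\liminf\mathrm{KL}(Q_S\|P)=\Omega\big(\sqrt N/\ln^4N\big).
$$

### 3.2. PAC-Bayes Sample Compression Hypernetworks

We now allow compression sets and remove the continuity assumption. Let $\mathcal X=\mathbb F_q^N$. A task or dataset is *realizable* if its labels are $+1$ exactly on some subspace of dimension at most $k$. For $0\le c<k$, define
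$$
M=\frac{q^{k-c}-1}{q-1}=\Theta(q^{k-c-1}).
$$

**Theorem 3.4** (Lower bound, arbitrary encoders). *For any $q$, any $c<k$, any $\beta\in\mathbb N$ and any $\eta>0$, there is $N_0$ such that the following holds for $N\ge N_0$. For any latent dimension, any Gaussian prior $P$ and any reconstructor, there is a realizable task $\mathcal D$ such that*
$$
\mathcal L_{\mathcal D}(T,Q)\ \ge\ \frac{1-q^{c-k}}2-\sqrt{\frac{\mathrm{KL}(Q\|P)}{2M}}-\eta
$$
*for every tuple $T$ of $c$ examples from the support of $\mathcal D$ and every Gaussian $Q$. This remains true if the reconstructor receives $\beta$ additional bits free of charge.*

In particular, a loss of $1/8$ requires a divergence of at least $M/50$. The inequality covers all pairs $(T,Q)$, so it applies to randomized encoders and to every sample size. The proof is in Appendix C.

**Proposition 3.5** (Upper bounds, subspaces). *For any $N$ and any $\varepsilon\in(0,1)$, with compression sets of size $c$, the following are achievable on every example of every realizable dataset:*

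1. *loss at most $\varepsilon$ and divergence at most $4M\ln(1/\varepsilon)$, by an isotropic scheme;*
2. *loss at most $1/q$ and divergence at most $(k-c)\ln q$, by a general scheme.*

**Bound computation.** Use (1) when the divergence exceeds $m$, and Theorems 2.1 and 3.4 otherwise. On the hard task, with probability at least $1-\delta$,
$$
\tau^*\ge\tfrac12(1-q^{c-k})-\sqrt{m/(2M)}-\eta .
$$
For $k=2$ and $c=0$, the class has VC dimension two. For large $q$, Gaussian certificates stay near or above $1/2$ until $m$ is of order $q$. A general posterior certifies a small loss once $m\gg\ln q$.

The gap is never more than exponential.

**Proposition 3.6** (Exponential simulation). *Let $\mathcal X$ be finite and $\varepsilon\in(0,1)$. Any scheme has an isotropic counterpart with the same compression sets, in which a posterior of divergence $K$ and loss $L$ becomes one of divergence at most $16e^{4(K+1)}\ln(1/\varepsilon)$ and loss at most $4L+\varepsilon$.*

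### 3.3. Meta-Learned Decoders

In both lower bounds, the hard instance is chosen after the hypernetwork. Standard coding arguments show that this order is necessary. Define
$$
\varphi_\varepsilon(H)=\Big(\sqrt{H+\ln(1/\varepsilon)}+\sqrt{\ln(1/\varepsilon)}\Big)^2 .
$$

**Proposition 3.7** (No first-order loss on a fixed environment). *For any distribution of datasets, any scheme with expected empirical loss $L$ and finite expected divergence $K$, any $\theta>0$ and any $\varepsilon\in(0,1)$, there is an isotropic scheme with the same compression sets such that*
$$
\mathbb E\big[\widehat{\mathcal L}_{S\setminus T}+\theta\,\mathrm{KL}\big]\le L+2\varepsilon+\theta\,\varphi_\varepsilon\big(K+\ln(K+1)+4\big).
$$
*If $\mathcal X=[-1,1]^N$, its encoder can be made continuous at an arbitrarily small additional cost.*

For fixed $\varepsilon$, the factor multiplying $\theta$ is $K+O(\sqrt K+1)$. Thus, in both of our problems, every environment admits a good Gaussian hypernetwork, although no single one is good for all environments.

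## 4. Conclusion

A free decoder does not make Gaussian posteriors universal. With continuous encoders, selecting one of $N$ features costs about $\sqrt N$ nats instead of $\ln N$. With arbitrary encoders, an exponential gap remains for subspaces, and retained examples reduce it geometrically. This supports two design choices of Leblanc et al.: including a discrete component in the bottleneck, and fitting the decoder to the environment.

Our lower bounds are worst-case statements about data-independent priors. Theorem 3.1 applies to randomized training separately for each seed, and Theorem 3.4 needs a very large input dimension. We leave open whether Theorem 3.1 extends to all log-concave posteriors.

## A. Standard Results

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^b$. We use the tail bound $\Pr(\mathcal N(0,1)\ge t)\le\frac12e^{-t^2/2}$ for $t\ge0$, and the following results.

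**Change of measure.** For bounded $f$, $\ \mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.

**Hypercontractivity** (Nelson; see Janson, 1997). If $\omega,\omega'$ are jointly Gaussian with common law $\mathcal N(\mu,\Sigma)$ and cross-covariance $\rho\Sigma$, then $\mathbb Ef(\omega)f(\omega')\le\|f\|_{1+|\rho|}^2$. A polynomial $f$ of degree $d$ satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ under $\gamma$, for $p\ge2$.

**Wiener chaos** (Janson, 1997). Every $f\in L^2(\gamma)$ has an orthogonal expansion $\sum_dI_d(A_d)$. Here $A_d$ is a symmetric tensor of order $d$, $I_d(A_d)$ is a polynomial of degree $d$, and $\|I_d(A_d)\|_2^2=d!\,\|A_d\|^2$ for the Frobenius norm. The operator
$$O_\rho f(\omega)=\mathbb E_{\omega'\sim\gamma}f\big(\rho\omega+\sqrt{1-\rho^2}\,\omega'\big)$$
is self-adjoint and multiplies the $d$-th term by $\rho^d$. By the *diagram formula*, $\int\prod_iI_{d_i}(A_i)\,d\gamma$ is the sum of the full contractions of the $A_i$ over all pairings of their indices in which no tensor is paired with itself.

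**Vector space Ramsey theorem** (Graham et al., 1972). Fix $q$, integers $d\le N'$, and a number of colors. For large $N$, every coloring of the $d$-dimensional subspaces of $\mathbb F_q^N$ is constant on those contained in some $N'$-dimensional subspace.

**Strong functional representation** (Li & El Gamal, 2018). If $S,\omega$ take values in Polish spaces and $I(S;\omega)\le K$, then $\omega$ can be realized as a function of $(S,U)$, where $U$ is independent of $S$ and $H(\omega\mid U)\le K+\ln(K+1)+4$.

## B. Proof of Theorem 3.1 and Corollary 3.3

### B.1. Resampling a Gaussian

For $Z=(z_1,\dots,z_{2r})\in(\mathbb R^b)^{2r}$ and $\epsilon\in\{-1,1\}^r$, define
$$
\omega(Z,\epsilon)=\frac1{2r}\sum_{i=1}^{2r}z_i+\frac{\sqrt{2r-1}}{2r}\sum_{i=1}^r\epsilon_i\,(z_{2i-1}-z_{2i}).
$$

**Lemma B.1.** *Let $Q$ be any Gaussian, $L\ge1$ and $r\ge5L^2$. Draw $Z\sim Q^{2r}$ and independent uniform $\epsilon,\epsilon'$. Then $\omega=\omega(Z,\epsilon)$ and $\omega'=\omega(Z,\epsilon')$ both have law $Q$. For any $p\in[e^{-L},1]$ and any $w:\mathbb R^b\to[0,1]$ with $\mathbb E_Qw\le p$,*
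$$
\mathbb E\,w(\omega)w(\omega')\le4p\,\mathbb E_Qw .
$$

*Proof.* Fix the signs. The coefficients of the $z_i$ sum to one, and so do their squares. Hence $\omega$ and $\omega'$ have law $Q$. They are jointly Gaussian with cross-covariance $\rho\Sigma$, where
$$\rho=\frac1{2r}+\Big(1-\frac1{2r}\Big)\frac{\langle\epsilon,\epsilon'\rangle}r .$$
Write $\bar w=\mathbb E_Qw$. By hypercontractivity and $0\le w\le1$,
$$
\mathbb E[w(\omega)w(\omega')\mid\epsilon,\epsilon']\le\bar w^{\frac2{1+|\rho|}}\le\bar w\,p^{\frac{1-|\rho|}{1+|\rho|}}\le\bar w\,p^{1-2|\rho|}\le\bar w\,p\,e^{2L|\rho|}.
$$
Hoeffding's lemma gives $\mathbb Ee^{2L|\rho|}\le2e^{(L+2L^2)/r}\le2e^{3/5}<4$. ∎

### B.2. The Bound for a Continuous Family of Tasks

Let $\ell\ge1$, $\lambda=2^{24}\ell$ and $n>\lambda$, with $\ell n\le N$. Fix $\ell$ disjoint groups of $n$ features. Let $a=(a_1,\dots,a_\ell)$ select one feature from each group, and write $a_F=\{a_j:j\in F\}$ for $F\subseteq[\ell]$.

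For $t\in[0,1]^\ell$, let $\mathcal D_{a,t}$ have density $\prod_j(1+t_j\,y\,x^{(a_j)})$ with respect to the uniform distribution on $\{-1,1\}^N\times\{-1,1\}$. Define
$$
\Delta=\Big\{s\in[0,\infty)^\ell:\sum_js_j=\ell\Big\},\qquad t_j(s)=\min\{1,e^{1-s_j}\}.
$$
Every $s\in\Delta$ has a coordinate $s_j\le1$, so $\mathcal D_{a,t(s)}$ is realizable by a stump.

**Proposition B.2.** *Fix a prior $P$ and a decoder. Suppose that for every $a$ there is a continuous family of Gaussians $(Q_{a,s})_{s\in\Delta}$ with $\mathrm{KL}(Q_{a,s}\|P)\le G$ and $\mathcal L_{\mathcal D_{a,t(s)}}(Q_{a,s})\le3/8$. Then*
$$
G\ge\frac{\ell\,\ln^2(n/\lambda)}{336\,\ln n\,\ln^3\lambda}.
$$

*Proof.* Let $\hat h_\omega(A)$, for $A\subseteq[N]$, be the Fourier coefficients of $h_\omega$ on $\{-1,1\}^N$. Put $v_\omega(\emptyset)=1$, and $v_\omega(A)=\hat h_\omega(A)^2$ for $A\ne\emptyset$. By Parseval's identity, $\sum_Av_\omega(A)\le2$.

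Given $a$ and $s$, write $s(F)=\sum_{j\in F}s_j$ and define a probability distribution on the subsets of $[\ell]$:
$$
g_\omega(F)=\frac{v_\omega(a_F)\,\lambda^{|F|}e^{-s(F)}}{W(\omega)} .
$$
The normalizing constant satisfies $W(\omega)\ge1$, because of the term $F=\emptyset$.

*Step 1: accuracy makes $W$ large.* Let $\alpha(\omega)$ be the mean of $y\,h_\omega(x)$ under $\mathcal D_{a,t(s)}$. Expanding the density gives
$$\alpha(\omega)=\sum_{|F|\text{ odd}}\hat h_\omega(a_F)\prod_{j\in F}t_j .$$
Since $t_j^2\le e^{1-s_j}$, the Cauchy–Schwarz inequality gives
$$
\alpha(\omega)^2\le W(\omega)\sum_{F\ne\emptyset}(e/\lambda)^{|F|}\le W(\omega)\big(e^{e\ell/\lambda}-1\big)\le2^{-22}\,W(\omega).
$$
Under $Q_{a,s}$, the mean of $\alpha$ is at least $1/4$, so $\alpha\ge1/8$ with probability at least $1/8$. On that event $W\ge2^{16}$. Therefore
$$
\mathbb E_{Q_{a,s}}\ln W\ge\ln4.\tag{2}
$$

*Step 2: a fixed point.* Fix $a$. Let $w_j(\omega)=\sum_{F\ni j}g_\omega(F)$ and $\pi_j(s)=\mathbb E_{Q_{a,s}}w_j$.

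The map $\pi$ is continuous. Indeed, $h_\omega$ has finitely many possible restrictions to the cube, so $w_j$ is continuous in $s$ uniformly in $\omega$, and $Q_{a,s}$ is continuous in total variation.

By Brouwer's theorem, some $s\in\Delta$ equals the Euclidean projection of $s+\pi(s)$ onto $\Delta$. Then $\langle\pi,s'-s\rangle\le0$ for all $s'\in\Delta$, which means that
$$\langle\pi,s\rangle=\ell p,\qquad\text{where }p=\max_j\pi_j .$$
Fix this $s$, and write $Q_a=Q_{a,s}$ and $f=\sum_j\pi_j\le\ell p$. Define
$$
H(\omega)=\sum_Fg_\omega(F)\ln\frac{g_\omega(F)}{v_\omega(a_F)} .
$$
The definition of $g_\omega$ gives $\mathbb E_{Q_a}H=f\ln\lambda-\ell p-\mathbb E_{Q_a}\ln W$. Also $H\ge-\ln2$, since $v_\omega$ has total mass at most $2$. With (2), these facts yield
$$
\mathbb E_{Q_a}H\le f\ln\lambda-\ln4,\qquad f\ln\lambda\ge\ell p+\ln2.\tag{3}
$$
In particular, $p\ge f/\ell\ge\ln2/(\ell\ln\lambda)\ge\lambda^{-2}$.

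*Step 3: a statistic controlled by the divergence.* Let $r=\lceil20\ln^2\lambda\rceil$. Draw independent uniform sign vectors $\epsilon^1,\epsilon^2,\dots$ and set $\omega_i=\omega(Z,\epsilon^i)$. Define
$$
\Phi(a,Z,\epsilon)=\sum_{R\ge1}4^{-R}\sum_{F_1,\dots,F_R\subseteq[\ell]}n^{|F_1\cup\dots\cup F_R|}\prod_{i=1}^Rv_{\omega_i}(a_{F_i}).
$$
This quantity lies in $[1/4,n^\ell]$. Its inner sum equals
$$
\sum_{A_1,\dots,A_R\subseteq[N]}\mathbf 1\Big[\bigcup_iA_i\subseteq a_{[\ell]}\Big]\,n^{|\bigcup_iA_i|}\prod_iv_{\omega_i}(A_i).
$$
For uniform $a$, a fixed set $A$ lies in $a_{[\ell]}$ with probability at most $n^{-|A|}$. Hence, for every $Z$ and $\epsilon$,
$$\mathbb E_a\Phi\le\sum_{R\ge1}4^{-R}2^R=1 .$$
Change of measure from $Q_a^{2r}$ to $P^{2r}$, followed by Jensen's inequality, gives
$$
\mathbb E_{a,\epsilon}\,\mathbb E_{Z\sim Q_a^{2r}}\ln\Phi\le2rG+\ln\mathbb E_{a,\epsilon}\,\mathbb E_{Z\sim P^{2r}}\Phi\le2rG.\tag{4}
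$$

*Step 4: the statistic is large.* Fix $a$. Let $\Lambda=\ln(n/\lambda)$ and $R=\lceil\Lambda/(4p\ln n)\rceil$. Given the $\omega_i$, draw independent sets $F_i\sim g_{\omega_i}$. Keeping only the $R$-th term of $\Phi$ and applying Jensen's inequality,
$$
\ln\Phi\ge\mathbb E_{F_1,\dots,F_R}|F_1\cup\dots\cup F_R|\,\ln n-\sum_{i=1}^RH(\omega_i)-R\ln4 .
$$
Now average over $Z\sim Q_a^{2r}$ and the signs. Each $\omega_i$ has law $Q_a$, so $\mathbb E|F_i|=f$. For $i\ne i'$, Lemma B.1 with $L=2\ln\lambda$ gives
$$\mathbb E|F_i\cap F_{i'}|=\sum_j\mathbb E\,w_j(\omega_i)w_j(\omega_{i'})\le4pf .$$
By Bonferroni's inequality, the expected size of the union is at least $Rf\,(1-2(R-1)p)$. Using both parts of (3),
$$
\mathbb E\ln\Phi\ge Rf\big(\Lambda-2(R-1)p\ln n\big)\ge\frac{Rf\Lambda}2\ge\frac{\Lambda}{4p\ln n}\cdot\frac{\ell p}{\ln\lambda}\cdot\frac\Lambda2=\frac{\ell\Lambda^2}{8\ln n\ln\lambda}.
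$$
This holds for every $a$. Combining it with (4) and $2r\le42\ln^2\lambda$ completes the proof. ∎

### B.3. From Tasks to Datasets

**Lemma B.3.** *Let $1\le\ell\le m/(500\ln m)$. For any prior, any decoder and any $a$, there is a continuous family of datasets $(S(t))_{t\in[0,1]^\ell}$ of size $m$, separable whenever $\max_jt_j=1$, such that*
$$\mathcal L_{\mathcal D_{a,t}}(Q)\le\widehat{\mathcal L}_{S(t)}(Q)+1/8$$
*for all $t$ and all $Q$ with $\mathrm{KL}(Q\|P)\le m/200$.*

*Proof.* Let $\Gamma=m^3$. Independently draw uniform pairs $(\xi_i,y_i)\in\{-1,1\}^N\times\{-1,1\}$ and uniform integers $U_{ij}\in[\Gamma]$, for $i\le m$ and $j\le\ell$. Example $i$ of $S(t)$ has label $y_i$ and features $\xi_i$, except that feature $a_j$ is replaced by
$$
\xi_i^{(a_j)}+\big(y_i-\xi_i^{(a_j)}\big)\,\mathrm{clip}_{[0,1]}\big(\Gamma t_j-U_{ij}+1\big).
$$
This family is continuous, and $S(t)$ is separable when some $t_j=1$. On the grid where $\Gamma t$ has integer coordinates, $S(t)\sim\mathcal D_{a,t}^m$.

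For each grid point, Hoeffding's lemma gives
$$\mathbb E\,\mathbb E_{\omega\sim P}\exp\Big(\tfrac m4\big(\mathcal L_{\mathcal D_{a,t}}(h_\omega)-\widehat{\mathcal L}_{S(t)}(h_\omega)\big)\Big)\le e^{m/128}.$$
Sum over the grid, then apply Markov's inequality and change of measure. With probability at least $2/3$, all grid points and all $Q$ satisfy
$$
\mathcal L_{\mathcal D_{a,t}}(Q)-\widehat{\mathcal L}_{S(t)}(Q)\le\frac1{32}+\frac4m\big(\mathrm{KL}(Q\|P)+\ell\ln(\Gamma+1)+\ln3\big).
$$
With probability at least $1-\ell m^2/(2\Gamma)\ge1/2$, the integers $U_{1j},\dots,U_{mj}$ are distinct for every $j$. Fix an outcome with both properties.

Rounding $t$ down to the grid then changes at most $\ell$ examples, and moves $\mathcal D_{a,t}$ by at most $\ell/m$ in total variation. For every $t$, the gap is therefore at most
$$\frac1{32}+\frac1{50}+\frac{22\,\ell\ln m}m<\frac18.\qquad∎$$

**Proof of Theorem 3.1.** Let $G$ be the supremum of the divergence over separable datasets. If $G>m/200$, both claims hold. Otherwise, take $\ell=\lfloor\nu/(500\ln\nu)\rfloor$. By Lemma B.3, the posteriors $Q_{a,s}=Q_{S(t(s))}$ satisfy the hypotheses of Proposition B.2.

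For large $\nu$, the choice $n=3\lambda$ satisfies $\ell n\le\nu^2\le N$. It gives $G=\Omega(\nu/\ln^5\nu)$.

If $\ln N\ge\ln^4m$, then $\nu=m$, and we take $n=\lfloor N/\ell\rfloor$. For large $m$ we have $\ln(n/\lambda)\ge\frac12\ln N$, so $G=\Omega(m\ln N/\ln^4m)=\Omega(m)$. Choosing $\kappa$ small enough gives both claims. ∎

**Proof of Corollary 3.3.** Take $\ell=\lfloor2^{-13}\sqrt N\rfloor$ and $n=3\lambda$. Let $Q_{a,s}$ be the Gaussian obtained by feeding the mean of $\phi$ under $\mathcal D_{a,t(s)}$ to the encoder. This family is continuous in $s$. By Proposition B.2, some $Q_{a,s}$ has loss above $3/8$ or divergence $\Omega(\sqrt N/\ln^4N)$.

On that task, the law of large numbers gives $Q_S\to Q_{a,s}$ in total variation, almost surely. The loss is continuous under this convergence, and the divergence is lower semicontinuous. ∎

## C. Proof of Theorem 3.4

The points of a random subspace are pairwise independent, up to scalar multiples. We show that smooth functions of a Gaussian cannot exploit the remaining dependence. The posterior must then pay separately for each of $M$ directions.

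### C.1. Products of Smooth Functions

Call $g$ *$\rho$-smooth* if $g=O_\rho\phi$ for some $\phi:\mathbb R^b\to[-1,1]$. Inner products of functions are taken in $L^2(\gamma)$.

**Lemma C.1.** *For any $r\ge1$, $\rho\in(0,1)$ and $\xi>0$, there is $\zeta>0$, independent of $b$, with the following property. Let $g_1,\dots,g_r$ be random $\rho$-smooth functions drawn from a finite collection. Suppose that $g_1$ is independent of $g_i$ for each $i\ge2$ separately, and that $\mathbb E\langle g_1,g_1'\rangle^2\le\zeta^2$ for an independent copy $g_1'$ of $g_1$. Then*
$$\mathbb E\Big|\int g_1\cdots g_r\,d\gamma\Big|\le\xi .$$

*Proof.* Truncating $g_i$ at degree $D_i$ changes it by at most $\rho^{D_i}$ in $L^2$. Truncate the factors one at a time. By Hölder's inequality and hypercontractivity, the product of those already truncated has $L^2$ norm bounded in terms of $D_1,\dots,D_{i-1}$. The later factors are bounded by one. We can therefore choose $D_1,\dots,D_r$ successively, depending only on $r,\rho,\xi$, so that the integral changes by at most $\xi/2$.

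By the diagram formula, the new integral is a sum of boundedly many contractions of tensors $A_1,\dots,A_r$, where $A_i$ is a chaos coefficient of $g_i$ and $\|A_i\|\le1$. It suffices to bound the expected absolute value of one contraction by $r\zeta^{1/(2r)}$.

The operator $\mathbb E\,g_1\otimes g_1$ has Hilbert–Schmidt norm at most $\zeta$, and $g_1\mapsto A_1$ is a linear map of norm at most one. Hence
$$
\mathbb E\langle A_1,B\rangle^2\le\zeta\|B\|^2\quad\text{for every fixed tensor }B.\tag{5}
$$

Group the indices of $A_1$ according to the tensor they are paired with, so that $A_1\in E_2\otimes\dots\otimes E_r$. An empty group gives $E_i=\mathbb R$. Flatten $A_1$ and $A_i$ into matrices $B_i$ and $C_i$ whose rows correspond to $E_i$.

Let $\theta=\zeta^{1/r}$, and let $\Pi_i$ project onto the eigenvectors of $\mathbb EB_iB_i^\top$ with eigenvalue above $\theta$. This matrix has trace at most one, so $\Pi_i$ has rank at most $1/\theta$. With each $\Pi_i$ acting on its own factor, decompose
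$$
A_1=\Pi_2\cdots\Pi_rA_1+\sum_{i=2}^r\Pi_2\cdots\Pi_{i-1}(I-\Pi_i)A_1 .
$$
Contracting two tensors along all their common indices gives a tensor of norm at most the product of their norms. By iteration, the same holds for any contraction without self-pairings.

The first term lies in a fixed space of dimension at most $\theta^{1-r}$. By (5), its expected squared norm is at most $\zeta\theta^{1-r}=\theta$.

For the $i$-th term of the sum, contract with $A_i$ first. Since $A_1$ and $A_i$ are independent, the result has expected squared norm at most
$$
\mathbb E\|B_i^\top(I-\Pi_i)C_i\|^2=\operatorname{tr}\big[(I-\Pi_i)\,\mathbb E[B_iB_i^\top]\,(I-\Pi_i)\,\mathbb E[C_iC_i^\top]\big]\le\theta .
$$
Each of the $r$ terms thus contributes at most $\sqrt\theta$ in expectation. ∎

### C.2. A Ramsey Lemma

Regard a tuple of $s$ vectors as a matrix with $s$ rows. A column is a *pivot* if it lies outside the span of the preceding columns. The *type* of the tuple is the ordered list of its pivot columns, viewed as vectors in $\mathbb F_q^s$.

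**Lemma C.2.** *Fix $q,s,N'$ and a number of colors. For large $N$ and any coloring $\chi$ of the $s$-tuples in $\mathbb F_q^N$, there is an injective linear map $\mathbb F_q^{N'}\to\mathbb F_q^N$ under which tuples of the same type receive the same color.*

*Proof.* A matrix of rank $d$ factors as $CE$, where $C$ is its type and $E$ is the reduced row echelon basis of its row space. Color a $d$-dimensional subspace with echelon basis $E$ by the list $(\chi(CE))_{C\in\mathbb F_q^{s\times d}}$.

Apply the vector space Ramsey theorem successively for each $d\le\min\{s,N'\}$. We obtain an $N'$-dimensional subspace on which all these colorings are constant. Let $E_0$ be its echelon basis. If $E$ is in reduced row echelon form, so is $EE_0$. The map $z\mapsto zE_0$ therefore has the required property. ∎

### C.3. The Hard Task

An affine change of latent coordinates makes $P=\gamma$. We regard the $\beta$ additional bits as part of $T$. We may assume $\mathrm{KL}(Q\|\gamma)\le M/2$, since the claim is trivial otherwise.

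*Step 1: smoothing.* Let $Q=\mathcal N(\mu,\Sigma)$ have density $f$ with respect to $\gamma$, and let $\sigma_i$ be the eigenvalues of $\Sigma$. Then
$$\|\mu\|^2+\sum_i(\sigma_i-1-\ln\sigma_i)\le M,$$
so $\sigma_i\ge e^{-M-1}$. The inequality $\sigma-1-\ln\sigma\ge(\sigma-1)^2/(2\max\{1,\sigma\})$ gives
$$
\mathbb E_Q\|\nabla\ln f\|^2=\|\mu\|^2+\sum_i\frac{(\sigma_i-1)^2}{\sigma_i}\le2Me^{M+1}.
$$
For independent $\omega,\omega'\sim\gamma$, the point $\omega\cos u+\omega'\sin u$ and its derivative in $u$ are independent standard Gaussians. Integrating over $u\in[0,\arccos\rho]$ gives
$$
\|f-O_\rho f\|_1\le\arccos(\rho)\,\mathbb E_\gamma\|\nabla f\|\le\arccos(\rho)\sqrt{2Me^{M+1}} .
$$
Fix $\rho\in(0,1)$, depending only on $M$ and $\eta$, for which this is at most $\eta/2$. Define
$$\psi_{T,x}=O_\rho\mathbf 1[\mathcal R(T,\cdot)(x)=1].$$
By self-adjointness, $\mathbb E_Q\psi_{T,x}$ is within $\eta/2$ of the probability of predicting $+1$ at $x$.

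*Step 2: the Ramsey subspace.* We choose $\xi>0$ in Step 5, depending only on $q,k,c,\beta,\eta$. Let $\zeta$ satisfy Lemma C.1 for all $r\le M$, and choose $d$ with $2q^{c+1-d}\le\zeta^2/2$. Put $V=\mathbb F_q^k$ and $N'=d+q^k$.

Color each tuple $(z_1,\dots,z_c,x,x')$ by the list of values $\langle\psi_{T,x},\psi_{T,x'}\rangle$, rounded down to multiples of $\zeta/4$. Here $T$ ranges over all choices of labels for $z_1,\dots,z_c$ and of the $\beta$ bits. The number of colors does not depend on $b$ or $\mathcal R$.

Lemma C.2 determines $N_0$. It lets us work inside a copy of $\mathbb F_q^d\times\mathbb F_q^V$ on which the color depends only on the type.

*Step 3: a random task.* Let $A:V\to\mathbb F_q^d$ be a uniformly random linear map, and let $(e_v)_{v\in V}$ be the standard basis of $\mathbb F_q^V$. The task $\mathcal D_A$ draws $v\in V$ uniformly and returns, with equal probability,
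$$
\big((Av,0),+1\big)\qquad\text{or}\qquad\big((Av,e_v),-1\big).
$$
It is realized by the subspace $AV\times\{0\}$.

A *pattern* specifies $c$ pairs $(v_i,y_i)\in V\times\{-1,1\}$ and $\beta$ bits. Together with $A$, it determines $T$. There are $(2q^k)^c2^\beta$ patterns, and every admissible $T$ arises from one.

Fix a pattern and a $c$-dimensional subspace $U\subset V$ containing its vectors $v_i$. The $(c+1)$-dimensional subspaces containing $U$ partition $V\setminus U$ into $M$ *blocks* of equal size. Condition on the restriction of $A$ to $U$, which fixes $T$. Then $Av$ is uniform for $v\notin U$, and $Av,Av'$ are independent when $v,v'$ lie in different blocks.

*Step 4: near orthogonality.* For $v\notin U$ and $z\in\mathbb F_q^d$, define the $\rho$-smooth function
$$\delta_{v,z}=\psi_{T,(z,0)}-\psi_{T,(z,e_v)} .$$
Suppose that $z,z'$ are linearly independent modulo $AU$. Consider the four matrices whose rows are the inputs of $T$, then $(z,0)$ or $(z,e_v)$, then $(z',0)$ or $(z',e_v)$.

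These matrices differ only in column $v$, which is supported on the last two rows. Every vector supported on those rows lies in the span of the first $d$ columns, because a linear form vanishing on $AU$ can take arbitrary values at $z$ and $z'$. Hence column $v$ is never a pivot, and the four matrices have the same type. It follows that $|\langle\delta_{v,z},\delta_{v,z'}\rangle|\le\zeta/2$.

Independent uniform $z,z'$ are linearly dependent modulo $AU$ with probability at most $2q^{c+1-d}$. Therefore
$$\mathbb E\langle\delta_{v,z},\delta_{v,z'}\rangle^2\le\zeta^2/4+\zeta^2/2\le\zeta^2 .$$

*Step 5: change of measure.* For a block $B$, let $g_B$ be the average of $\delta_{v,Av}$ over $v\in B$. Expanding these averages and applying Lemma C.1 gives
$$\mathbb E_A\Big|\int\prod_{B\in\mathcal I}g_B\,d\gamma\Big|\le\xi$$
for every nonempty set $\mathcal I$ of blocks.

Take $\xi=\eta^2/\big(2^{M+\beta+1}(2q^k)^c\big)$. For some $A$, the sum of these absolute values over all patterns and all $\mathcal I$ is then at most $\eta^2/2$. Fix this $A$ and set $\mathcal D=\mathcal D_A$.

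For $\theta>0$ and $|g|\le1$, convexity gives $e^{\theta g}\le\cosh\theta\,(1+g\tanh\theta)$. Hence, for every pattern,
$$
\int e^{\theta\sum_Bg_B}\,d\gamma\le(\cosh\theta)^M(1+\eta^2/2)\le e^{(M\theta^2+\eta^2)/2}.
$$
Change of measure and optimization over $\theta$ give
$$\frac1M\,\mathbb E_Q\sum_Bg_B\le\sqrt{\frac{2\,\mathrm{KL}(Q\|\gamma)}M}+\eta .$$

Finally, $1-2\mathcal L_{\mathcal D}(T,Q)$ is the average over $v\in V$ of the probability of predicting $+1$ at $(Av,0)$ minus the same probability at $(Av,e_v)$. The vectors of $U$ contribute at most $q^{c-k}$, and smoothing costs at most $\eta$. Thus
$$
1-2\mathcal L_{\mathcal D}(T,Q)\le q^{c-k}+\sqrt{\frac{2\,\mathrm{KL}(Q\|\gamma)}M}+2\eta .\qquad∎
$$

## D. Proofs of the Upper Bounds

**Proof of Theorem 3.2.** For each feature $u$, put
$$\mathrm{err}_u=\frac1m\sum_i\big(1-y_ix_i^{(u)}\big),\qquad p_u=\max\{0,\,1-\mathrm{err}_u/\varepsilon\}.$$
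If $p_u>0$, stump $u$ has empirical loss at most $\varepsilon$. On a separable dataset, $\max_up_u=1$. The posterior $p/\|p\|_1$ with the uniform prior proves item 3.

Let $\tau=\sqrt{2\ln(N/\varepsilon)}$. For item 2, send $\mu=2\tau e_u$, where $u$ is the first perfect feature. Decode the stump of the first coordinate exceeding $\tau$. This recovers $u$ except with probability at most $\varepsilon$, and the divergence is $2\tau^2$.

For item 1, let $\bar p=p/\max\{\|p\|_1,\sqrt N\}$, so that $\|\bar p\|_2^2\le1/\sqrt N$. Use a message $(\omega^1,\omega^2)\in\mathbb R^{2N}$ with means
$$\mu^1=2\tau\sqrt N\,\bar p,\qquad\mu^2=\sqrt{8N\ln(1/\varepsilon)}\;\bar p .$$
The divergence is at most $8\sqrt N\ln(N/\varepsilon)$. If a coordinate of $\omega^1$ exceeds $\tau$, decode the stump of the first such coordinate. Otherwise predict $\operatorname{sign}\langle\omega^2,x\rangle$.

A stump with $p_u=0$ is selected with probability at most $\varepsilon$, and any other selected stump has loss at most $\varepsilon$. For the linear rule there are two cases.

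- If $\|p\|_1\le\sqrt N$, some coordinate of $\mu^1$ equals $2\tau$, so the rule is used with probability at most $\varepsilon$.
- Otherwise $\bar p$ is a probability vector. By Markov's inequality, $y\langle\bar p,x\rangle\ge1/2$ on all but a $2\varepsilon$ fraction of the examples. On each such example the rule errs with probability at most $\varepsilon$, since $\|x\|^2\le N$.

The total loss is at most $5\varepsilon$.

For the bound $m\ln(1/\varepsilon)$, define a unit vector $\phi(x)$ with coordinates
$$\phi_z(x)=\prod_u\sqrt{(1+z_ux^{(u)})/2},\qquad z\in\{-1,1\}^N .$$
Decode $\operatorname{sign}\langle\omega,\phi(x)\rangle$ and send
$$
\mu_z=\sqrt{2\ln(1/\varepsilon)}\,\Big(\max_{i:y_i=1}\phi_z(x_i)-\max_{i:y_i=-1}\phi_z(x_i)\Big),
$$
where an empty maximum is zero. On a separable dataset, oppositely labeled examples have feature vectors with disjoint supports. Hence $y_i\langle\mu,\phi(x_i)\rangle\ge\sqrt{2\ln(1/\varepsilon)}$, so the loss is at most $\varepsilon$. Moreover, $\|\mu\|^2/2\le m\ln(1/\varepsilon)$. ∎

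**Proof of Proposition 3.5.** Let $W$ be the span of the positive examples. Choose $T$ so that its positive examples span a subspace $U$ of dimension $\min\{c,\dim W\}$.

For item 1, use one latent coordinate for each subspace of $\mathbb F_q^N$, and let $\tau=\sqrt{2\ln(1/\varepsilon)}$. Predict $+1$ if $x\in U$ or if the coordinate of $U+\mathbb F_qx$ exceeds $\tau$. Give mean $2\tau$ to the coordinates $U+\mathbb F_qx$ with $x\in W\setminus U$, of which there are at most $M$, and mean zero to the rest. Each prediction fails with probability at most $\varepsilon$, and the divergence is at most $2\tau^2M$.

For item 2, fix for each $U$ a linear map $\Pi_U:\mathbb F_q^N\to\mathbb F_q^N$ with kernel $U$. Let $P$ be uniform on linear forms $\omega$, and predict $+1$ when $\omega(\Pi_Ux)=0$. Condition $P$ on vanishing on $\Pi_UW$, an event of probability at least $q^{c-k}$. Positive examples are always classified correctly. A negative example has $\Pi_Ux\notin\Pi_UW$, so it is misclassified with probability $1/q$. ∎

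**Proof of Proposition 3.6.** We use the margin posterior of Langford & Shawe-Taylor (2002). The functions $\phi_{T,x}=\mathcal R(T,\cdot)(x)$ are unit vectors in $L^2(P)$. Take their finite-dimensional span as the latent space, and predict $\operatorname{sign}\langle\omega,\phi_{T,x}\rangle$.

Let $f=dQ/dP$ and $f'=f\,\mathbf 1[f\le e^{4(K+1)}]$. Then $\|f'\|_2^2\le e^{4(K+1)}$. Since $\mathbb E_Q(\ln f)_+\le K+1$, Markov's inequality gives $\|f-f'\|_1\le1/4$.

All but a $4L$ fraction of the examples have loss at most $1/4$ under $Q$, and these satisfy $y\langle f',\phi_{T,x}\rangle\ge1/4$. Let $\mu$ be the projection of $\sqrt{32\ln(1/\varepsilon)}\,f'$ onto the latent space. Each such example is then misclassified with probability at most $\varepsilon$, and $\|\mu\|^2/2$ satisfies the stated bound. ∎

**Proof of Proposition 3.7.** For $\omega\sim Q_S$, we have $I(S;\omega)\le K$. Apply strong functional representation. Since $\varphi_\varepsilon$ is concave and increasing, some value $u$ of $U$ satisfies
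$$
\mathbb E[\widehat{\mathcal L}_{S\setminus T}\mid U=u]+\theta\,\varphi_\varepsilon\big(H(\omega\mid U=u)\big)\le L+\theta\,\varphi_\varepsilon\big(K+\ln(K+1)+4\big).
$$
Given $u$, the message is a function of $S$ that takes countably many values $\omega_i$, with probabilities $p_i$. Keep finitely many values, of total probability at least $1-\varepsilon$, and give each its own latent coordinate.

We use classical orthogonal signaling. Let $\tau_i=\sqrt{2\ln(1/(\varepsilon p_i))}$. Encode $\omega_i$ by $\mu=\big(\tau_i+\sqrt{2\ln(1/\varepsilon)}\big)e_i$, and discarded values by zero. Decode the first $i$ whose coordinate exceeds $\tau_i$.

A kept value is decoded incorrectly with probability at most $\varepsilon/2+\sum_i\varepsilon p_i/2\le\varepsilon$. Its divergence is $\varphi_\varepsilon(\ln(1/p_i))$, so the mean divergence is at most $\varphi_\varepsilon(H(\omega\mid U=u))$ by concavity. This proves the inequality.

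The encoder has finite range. By the theorems of Lusin and Tietze, it agrees outside a set of arbitrarily small probability with a continuous encoder that obeys the same coordinatewise bounds. ∎
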